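# How many layers should an overarching Super Learner have? A depth hierarchy for one-step ahead sequential Super Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $J$ base algorithms that forecast a time series over $t$ steps. Their forecasts are combined by discrete or continuous sequential Super Learners, which are combined by further Super Learners, and so on over $L$ layers. We determine what each layer is worth under the least-square loss. For fixed $L$ and $t\ge J^{2/L}$, the smallest worst-case regret against the best base algorithm is of exact order $J^{1/L}\log t$. The lower bound holds for any number of Super Learners, any wiring, any deterministic tie-breaking rule and any number of data per time step. A library of size $t^a$ can be tracked in real time if and only if there are more than $a$ layers, and no depth removes the factor $\log t$. When one base algorithm is nearly perfect, the factor $J^{1/L}$ persists, but $\log t$ can be lowered to $\log\log t$.

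## 1 Introduction

**Super Learners of Super Learners.** To anticipate the cost of droughts in France, Ecoto, Bibaut and Chambaz (2021) feed 27 base algorithms to 48 sequential Super Learners. They then feed these to one more, which they call *overarching*. Stacking in several layers also does well in empirical comparisons of forecasting methods (Bosch et al., 2025). Yet a convex combination of convex combinations is a convex combination, so extra layers of this kind add no expressive power. What does the second layer buy, and would a third one buy more?

**Statistical challenges.** The oracular inequalities of Benkeser et al. (2018) and Ecoto et al. (2021) do not answer these questions, because they cannot be iterated. They bound the past risk of the algorithm selected at time $t$. A Super Learner that belongs to the library of another one is judged on the forecasts it actually issued, each with the weights it had at that time.

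It is this real-time risk that we study. The difficulty lies in the lower bounds. A layer may contain arbitrarily many Super Learners with overlapping libraries, and the inputs of the upper layers cannot be prescribed, since they are produced by the lower ones.

**Organization of the article.** Section 2 states the results, summarizes them and relates them to earlier work. Section 3 returns to the architecture used for droughts. Section 4 lists what remains open. The proofs are in the appendix.

## 2 A depth hierarchy for the overarching Super Learner

Let $\mathcal A$ be a finite set, say of cities. At each time $\tau\ge1$ and for each $\alpha\in\mathcal A$, we observe covariates $(X_{\alpha,\tau},Z_{\alpha,\tau})\in\mathcal X\times\mathbb R$ and an outcome $Y_{\alpha,\tau}\in[-1,1]$. Let $H_\tau$ be the $\sigma$-field generated by the data before time $\tau$ and the covariates at time $\tau$. Let $\Theta$ be the set of measurable functions from $\mathcal X\times\mathbb R$ to $[-1,1]$.

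**Assumption 1.** There is $\theta^\star\in\Theta$ such that $\mathbb E[Y_{\alpha,\tau}\mid H_\tau]=\theta^\star(X_{\alpha,\tau},Z_{\alpha,\tau})$ for all $\alpha$ and $\tau$.

Equip $\mathbb R^{\mathcal A}$ with the norm $\|z\|^2:=|\mathcal A|^{-1}\sum_\alpha z_\alpha^2$. An algorithm $v$ maps the data up to time $\tau-1$ to some $\theta_{v,\tau-1}\in\Theta$. We write
$$y_\tau:=(Y_{\alpha,\tau})_\alpha,\qquad f_{v,\tau}:=(\theta_{v,\tau-1}(X_{\alpha,\tau},Z_{\alpha,\tau}))_\alpha,\qquad f^\star_\tau:=(\theta^\star(X_{\alpha,\tau},Z_{\alpha,\tau}))_\alpha .$$
The cumulative excess risk of $v$ is
$$\mathcal E_{v,t}:=\mathbb E\sum_{\tau=1}^t\|f_{v,\tau}-f_\tau^\star\|^2=\mathbb E\sum_{\tau=1}^t\big(\|y_\tau-f_{v,\tau}\|^2-\|y_\tau-f^\star_\tau\|^2\big).$$
In the notation of Ecoto et al. (2021), this is $t\,\mathbb E[\widetilde R_{v,t}-\widetilde R_t(\theta^\star)]$.

### 2.1 Stacks of Super Learners and their oracular performances

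**Stacks.** Fix $J\ge2$. A *stack* $\mathcal S$ is a finite directed acyclic graph. Its nodes without children are the base algorithms $j\in[J]:=\{1,\dots,J\}$. Every other node $v$ is a Super Learner whose library consists of its $m_v\ge1$ children. One Super Learner, denoted by $o$, is the overarching one.

The node $v$ has a set $\Sigma_v$ of admissible weights on its children. This set consists of all probability vectors if $v$ is *continuous*, and of the Dirac masses if $v$ is *discrete*. Set
$$g_{v,\tau}(\sigma):=\Big\|y_\tau-\sum_u\sigma(u)f_{u,\tau}\Big\|^2,\qquad G_{v,\tau}:=\sum_{i=1}^\tau g_{v,i}.$$
At each time $\tau\ge0$, the node computes
$$\sigma_{v,\tau}\in\mathop{\arg\min}_{\sigma\in\Sigma_v}G_{v,\tau}(\sigma),\qquad \theta_{v,\tau}:=\sum_u\sigma_{v,\tau}(u)\,\theta_{u,\tau}.$$
Ties, including those at $\tau=0$, are broken by a deterministic measurable function of the past data and past forecasts. This rule is arbitrary and is part of the stack.

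The *height* of a node is the length of the longest path from it to a base algorithm. The *depth* of $\mathcal S$ is the height of $o$.

**Comparing a stack to the best base algorithm.** The worst-case regret of $\mathcal S$ is
$$\mathscr R_t(\mathcal S):=\sup\Big(\mathcal E_{o,t}-\min_{j\in[J]}\mathcal E_{j,t}\Big),$$
where the supremum is over the laws satisfying Assumption 1 and over the base algorithms. Let $\mathscr R^\star_t(J,L)$ be the infimum of $\mathscr R_t(\mathcal S)$ over all stacks of depth at most $L$. These stacks may be of any size and may depend on $t$.

**Theorem 1 (Depth hierarchy).** *For every $\mathcal A$ and all $J\ge2$, $L\ge1$, $t\ge1$,*
$$\frac{J^{1/L}}{2304\,L}\,\log\Big(1+\frac t{J^{1/L}}\Big)\ \le\ \mathscr R_t^\star(J,L)\ \le\ \min\big\{4t,\ 68\,L\,J^{1/L}\log(1+t)\big\}.$$

For fixed $L$, both sides are of order $t$ when $t\le J^{1/L}$. Both are of order $J^{1/L}\log t$ when $t\ge J^{(1+\epsilon)/L}$ for a fixed $\epsilon>0$. Libraries of polynomial size, which are customary in Super Learning, always fall in one of these two cases.

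**Corollary 2 (Polynomial libraries).** *Fix $L\ge1$ and $a>0$. As $t\to\infty$,*
$$\mathscr R^\star_t(\lceil t^a\rceil,L)\asymp\begin{cases}t^{a/L}\log t&\text{if }L>a,\\ t&\text{if }L\le a.\end{cases}$$

The lower bound of Theorem 1 vanishes as $L\to\infty$. The regret does not.

**Theorem 3 (Arbitrary depth).** *Every stack satisfies $\mathscr R_t(\mathcal S)\ge\frac1{22}\log(1+t)$ for all $t\ge1$.*

Call a stack a *tree* if all its Super Learners are continuous and every node other than $o$ belongs to exactly one library. Its *width* $W$ is the maximum, over the paths from $o$ to a base algorithm, of the sum of the numbers $m_v-1$ along the path.

**Theorem 4 (Trees).** *For every tree of width $W$ and all $t\ge5W$,*
$$\frac W{2304}\log\Big(1+\frac t{20W}\Big)\le\mathscr R_t(\mathcal S)\le68\,W\log(1+t).$$

Some path satisfies $\prod_v m_v\ge J$, so $W\ge\log_2J$. For large $t$, the best tree therefore has a regret of order $\log J\cdot\log t$, and a balanced binary tree achieves this order.

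**When one base algorithm is very good.** The inequalities of Ecoto et al. (2021) allow a factor larger than 1 in front of the oracle's excess risk. No such factor removes the term $J^{1/L}$.

**Theorem 5 (A nearly perfect base algorithm).** *For every stack of depth at most $L$, every $t\ge1$ and every $\delta\in(0,1]$, there are a law and base algorithms such that*
$$\min_j\mathcal E_{j,t}\le\delta\qquad\text{and}\qquad\mathcal E_{o,t}\ge\frac14\min\Big\{\Big\lfloor\frac t{9L}\Big\rfloor,\ \big\lfloor(J-1)^{1/L}\big\rfloor\Big\}.$$

The factor $\log t$ behaves differently. Let $d:=\lceil\log_2J\rceil$ and let $r$ be the root of a binary tree of depth $d$ over the base algorithms. For each $j$, let $j'$ be the continuous Super Learner with library $\{j,r\}$. Let $o$ be the root of a second binary tree of depth $d$, built over $1',\dots,J'$. We call the result the *double tree*.

**Theorem 6 (Reusing a Super Learner).** *Under Assumption 1, write $\mathcal E_t^\star:=\min_j\mathcal E_{j,t}$ and $M:=\mathcal E_t^\star+68(2d+1)\log(1+t)$. The double tree satisfies*
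$$\mathcal E_{o,t}\le\mathcal E_t^\star+(d+1)\big(23+32\log(1+2M)\big).$$
*In contrast, there are a law and base algorithms with $\mathcal E^\star_t=0$ for which every tree has $\mathcal E_{o,t}\ge\frac12\log t$.*

For fixed $J$, the double tree thus has $\mathcal E_{o,t}/\mathcal E^\star_t\to1$ as soon as $\mathcal E_t^\star/\log\log t\to\infty$. This covers an oracle with the parametric rate $\mathcal E_t^\star\asymp\log t$.

### 2.2 Summary of Section 2.1

In real time, the worst-case regret of a single continuous Super Learner is linear in the size of its library. With $L$ layers, one can divide the library into groups of size $J^{1/L}$, combine each group, and repeat. For fixed $L$, no other use of $L$ layers does better by more than a constant factor once $t\ge J^{2/L}$.

A factor $\log t$ remains at every depth. It is due to libraries in which every algorithm is poor: if one of them is very good, a stack that reuses a node pays only $\log\log t$.

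### 2.3 Comments

**Relation to earlier work.** The remainder in Ecoto et al. (2021) is logarithmic in $J$. For fixed $t$, it tends to zero with $\deg(\mathcal G)/|\mathcal A|$, where $\mathcal G$ is a dependency graph on the cities. Theorems 1 and 5 show that neither property extends to the issued forecasts at any fixed depth. Hasson et al. (2023) prove an oracular inequality for choosing among stacking methods by cross-validation. Their benchmark is the best of these methods.

For independent data, empirical risk minimization over a convex hull is suboptimal against the best single function, and procedures in two steps repair this (Audibert, 2007; Lecué and Mendelson, 2009). In our setting no fixed number of layers suffices. Kearns, Roth and Ryu (2025) study acyclic networks of least-square learners under a fixed law. There, depth is needed because each node sees few features. Here, every node may see everything.

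The upper bound in Theorem 1 is routine. It adapts the analysis of follow-the-leader by Hazan, Agarwal and Kale (2007), and adds regrets along a path, as is done for layered online mixtures (Veness et al., 2017).

The main contribution is the lower bounds. To our knowledge they are the first for sequential stacking with more than one layer. They cannot follow from minimax bounds for online regression (Vovk, 2001), which concern a continuum of comparators. Indeed, exponential weighting has regret at most $8\log J$ in our problem (Cesa-Bianchi and Lugosi, 2006, Section 3.3). By Theorem 3, no stack reproduces that guarantee.

**A few details on the proofs.** Theorem 1 rests on a bait and switch. By Maurey's sampling argument (Pisier, 1981), each Super Learner has nearly optimal weights supported on $s$ children. Following these weights down from $o$ leads to a set $K$ of at most $s^L$ base algorithms. We show that a tiny advantage given to $K$ during $8L$ steps draws most of the weight of $o$ to $K$, whatever the other nodes do. We then let $K$ make a much larger error. This hurts $o$ more than the average base algorithm as long as $s^L\le J/2$, and it can be repeated at slowly increasing scales.

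Theorem 3 needs another argument, since the bait loses a constant at each layer. We find a measure of overreaction which, by the law of total variance, passes through a layer with no loss.

**Comments on the assumptions.** The upper bounds need no independence between cities. The lower bounds of Theorems 1, 3, 4 and 5 use noiseless data, with a covariate that is shared by all cities and changes over time. Such data satisfy all the assumptions of Ecoto et al. (2021), with an edgeless dependency graph and any $|\mathcal A|$.

## 3 Back to the cost of natural disasters

In the drought application, $J=27$ and there are 23 years of data, so $J$ and $t$ are comparable. Our constants are too crude to give numerical guarantees there, but the argument says something about the design.

All the first-layer Super Learners of that application share one library (Ecoto and Chambaz, 2022, Section 4.1.3). Within our class of stacks, this choice forfeits the worst-case benefit of the second layer.

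**Proposition 7.** *Suppose that every child of $o$ is a discrete or continuous Super Learner with library $[J]$. If $J\ge4$, $t\ge18$ and $s:=\lfloor J/2\rfloor-1$, then*
$$\mathscr R_t(\mathcal S)\ge\frac s{1152}\log(1+t/s).$$

For large $t$ such a stack pays at least a constant times $J\log t$. Disjoint sub-libraries of size about $\sqrt J$ bring this down to $\sqrt J\log t$. The application also uses penalized and tree-based meta-learners, to which the proposition does not apply.

## 4 Discussion

We have shown that the $L$-th layer of a stack lowers the exponent of $J$ in the worst-case regret from $1/(L-1)$ to $1/L$, and that enlarging a layer cannot replace adding one.

Two gaps remain in Theorem 1. Its constants differ by a factor of order $L^2$. Theorem 4 closes this gap for trees, but we do not know whether some deep stack beats the order $\log J\cdot\log t$. Moreover, the two sides may differ by a logarithmic factor when $t$ exceeds $J^{1/L}$ by a factor that is unbounded but subpolynomial.

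Our lower bounds are worst-case statements, and their instances depend on the stack. We make no claim about stationary covariates, randomized stacks or penalized meta-learners. Some restriction on the meta-learners is necessary, as exponential weighting shows.

## Appendix A. A classical follow-the-leader argument

Fix a Super Learner $v$ and drop it from the notation. Since $\sigma_{\tau-1}$ minimizes $G_{\tau-1}$ and $\sigma_\tau$ minimizes $G_\tau$,
$$g_\tau(\sigma_\tau)\le G_\tau(\sigma_\tau)-G_{\tau-1}(\sigma_{\tau-1})\le g_\tau(\sigma_{\tau-1}).\tag{1}$$
The first inequality is the "be the leader" step (Kalai and Vempala, 2005). Set $\rho_\tau:=G_\tau(\sigma_{\tau-1})-G_\tau(\sigma_\tau)\ge0$. By telescoping, for every $T$,
$$\sum_{\tau=1}^T\|y_\tau-f_{v,\tau}\|^2-\min_{\Sigma_v}G_T=\sum_{\tau=1}^T\rho_\tau.\tag{2}$$

Suppose now that $v$ is continuous. Let $\Gamma_\tau$ be the Gram matrix of the forecasts of its children at time $\tau$, and let $\Delta_\tau:=\sigma_{\tau-1}-\sigma_\tau$. Then
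$$\sum_{i\le\tau}\Delta_\tau^\top\Gamma_i\Delta_\tau\ \le\ \rho_\tau\ \le\ 4\,(\Delta_\tau^\top\Gamma_\tau\Delta_\tau)^{1/2}.\tag{3}$$
The left inequality follows from the first-order optimality of $\sigma_\tau$. For the right one, (1) gives $\rho_\tau\le g_\tau(\sigma_{\tau-1})-g_\tau(\sigma_\tau)$, and the loss is 4-Lipschitz in the forecast.

**Lemma 8.** *If $v$ is continuous and $u$ is a child of $v$, then $\mathcal E_{v,t}\le\mathcal E_{u,t}+68(m_v-1)\log(1+t)$.*

*Proof.* We may assume that $m:=m_v\ge2$. Set $B_\tau:=I/t+\sum_{i\le\tau}\Gamma_i$ and $\lambda_\tau:=\operatorname{tr}(B_\tau^{-1}\Gamma_\tau)$. Since $\Delta_\tau^\top\Delta_\tau\le2$, (3) gives
$$\Delta_\tau^\top\Gamma_\tau\Delta_\tau\le\lambda_\tau\,\Delta_\tau^\top B_\tau\Delta_\tau\le\lambda_\tau(\rho_\tau+2/t).$$
Hence $\rho_\tau\le4\sqrt{\lambda_\tau(\rho_\tau+2/t)}\le8\lambda_\tau+\rho_\tau/2+1/t$, that is, $\rho_\tau\le16\lambda_\tau+2/t$.

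By concavity of $\log\det$, we have $\lambda_\tau\le\log\det B_\tau-\log\det B_{\tau-1}$. As $\operatorname{tr}\Gamma_i\le m$, it follows that $\sum_{\tau\le t}\lambda_\tau\le m\log(1+t^2)$. Therefore
$$\sum_{\tau\le t}\rho_\tau\le32m\log(1+t)+2\le68(m-1)\log(1+t).$$
Use (2) and take expectations. $\square$

## Appendix B. Proofs

### B.1 Scalar instances and the bait

A *scalar instance* is a choice of numbers $y_\tau,f_{j,\tau}\in[-1,1]$. To realize it, let $X_{\alpha,\tau}$ be constant, $Z_{\alpha,\tau}:=\tau$ and $Y_{\alpha,\tau}:=y_\tau=:\theta^\star(x,\tau)$. Let base algorithm $j$ always output the function $(x,\tau)\mapsto f_{j,\tau}$. Then $\mathcal E_{v,t}=\sum_{\tau\le t}(y_\tau-f_{v,\tau})^2$ for every node $v$.

Define probability vectors $\omega_{v,\tau}$ on $[J]$ as follows. For a base algorithm $j$, $\omega_{j,\tau}$ is the Dirac mass at $j$. For a Super Learner, $\omega_{v,\tau}:=\sum_u\sigma_{v,\tau-1}(u)\,\omega_{u,\tau}$. Then
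$$f_{v,\tau}=\sum_j\omega_{v,\tau}(j)f_{j,\tau},$$
and $\omega_{v,\tau}$ depends only on the steps before $\tau$. We can thus build an instance one step at a time. At unspecified steps, the outcome and all forecasts are zero.

For example, let $f_{1,1}=1$ and $f_{j,1}=-1$ for $j\ge2$, and pick $y_1\in\{-1,1\}$ with $y_1f_{o,1}\le0$. This shows that every stack satisfies
$$\mathscr R_t(\mathcal S)\ge1.\tag{4}$$

An *$\eta$-plan* at time $T$ assigns to each Super Learner $v$ a vector $\pi_v\in\Sigma_v$ such that $G_{v,T}(\pi_v)\le G_{v,T}(\sigma_{v,T})+\eta$. A node $v$ *reaches* itself and everything reached by its children $u$ with $\pi_v(u)>0$. The *target* $K$ of the plan is the set of base algorithms reached by $o$.

**Lemma 9 (Bait).** *Consider a stack of depth at most $L$ and an $\eta$-plan at time $T$ with target $K$. Let $0<\xi\le y\le1$. Suppose that $y_\tau=y$ and $f_{j,\tau}=\xi\,\mathbf 1\{j\in K\}$ for $T<\tau\le T+n$. Set $\phi(q):=2(y-\xi)\xi q+\xi^2q^2$. Then*
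$$\phi\big(\omega_{o,T+n+1}(K^c)\big)\le\frac{L(\phi(1)+\eta)}n.$$

*Proof.* Put $q_{v,i}:=\omega_{v,T+i}(K^c)$. For $1\le i\le n$,
$$g_{v,T+i}(\sigma)=(y-\xi)^2+\phi\Big(\sum_u\sigma(u)q_{u,i}\Big).$$
On $[0,1]$ the function $\phi$ is convex and strictly increasing, with $\phi(0)=0$. Put $q'_{v,i}:=\sum_u\sigma_{v,T+i}(u)q_{u,i}$. We claim that, for every Super Learner $v$ and $1\le i\le n$,
$$q_{v,i+1}\le q'_{v,i}\le q_{v,i}.\tag{5}$$
The second inequality follows from (1). The first follows by induction on the height. Indeed $q_{v,i+1}=\sum_u\sigma_{v,T+i}(u)q_{u,i+1}$, and each child satisfies $q_{u,i+1}\le q_{u,i}$, with equality for a base algorithm.

Summing the first inequality of (1), then using the definition of a plan, gives
$$\sum_{i=1}^ng_{v,T+i}(\sigma_{v,T+i})\le G_{v,T+n}(\pi_v)-G_{v,T}(\sigma_{v,T})\le\eta+\sum_{i=1}^ng_{v,T+i}(\pi_v).$$
Let $D_v:=\sum_{i=1}^n\phi(q_{v,i})$. By (5), the last display and convexity,
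$$D_v\le\phi(1)+\sum_{i=1}^n\phi(q'_{v,i})\le\phi(1)+\eta+\sum_u\pi_v(u)D_u.$$
Since $D_j=0$ for $j\in K$, induction over the nodes reached by $o$ yields $D_o\le L(\phi(1)+\eta)$. Finally, $n\,\phi(q_{o,n+1})\le D_o$ by (5). $\square$

### B.2 Proof of Theorem 1 and Proposition 7

Write $k:=J^{1/L}$. There is a tree of depth at most $L$ whose libraries have at most $\lceil k\rceil$ members. Its width is at most $Lk$. Applying Lemma 8 along the path from $o$ to any base algorithm gives the upper bound $68Lk\log(1+t)$. The bound $4t$ is trivial.

For the lower bound, fix a stack of depth at most $L$. If $t<9L$, the claimed bound is at most $t/(2304L)<1$, and (4) applies. So assume that $t\ge9L$. The proof has three steps.

**Step 1: the instance.** Set
$$s:=\lfloor(J/2)^{1/L}\rfloor\in[k/4,k],\qquad\gamma:=\frac s{32L},\qquad N:=\Big\lfloor\frac t{9L}\Big\rfloor,$$
and, for $1\le b\le N$,
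$$\varepsilon_b:=\frac\gamma{4\gamma+N-b}\le\frac14,\qquad\xi_b:=\frac{\varepsilon_b}{64L}.$$
The instance consists of $N$ blocks of $8L+1$ steps. Block $b$ uses a set $K_b$, chosen in Step 2, and has two parts:

- *the bait:* $8L$ steps with $y_\tau=1$ and $f_{j,\tau}=\xi_b\mathbf 1\{j\in K_b\}$;
- *the switch:* one step with $y_\tau=-1$ and $f_{j,\tau}=\varepsilon_b\mathbf 1\{j\in K_b\}$.

**Step 2: a plan with a small target.** Let $T$ be the number of steps before block $b$. At each step $\tau\le T$, all nodes forecast in an interval $[0,x_\tau]$, where $x_\tau$ is the relevant $\xi_{b'}$ or $\varepsilon_{b'}$. Since $\sum_{i\ge1}(z+i)^{-2}\le1/z$ for $z>0$,
$$\sum_{\tau\le T}x_\tau^2\le2\sum_{b'<b}\varepsilon_{b'}^2\le2\gamma\varepsilon_b.$$

For each Super Learner $v$, draw $s$ children independently from $\sigma_{v,T}$, and let $\hat\pi$ be their empirical distribution. It belongs to $\Sigma_v$, including when $v$ is discrete. The bias-variance decomposition gives
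$$\mathbb E\,G_{v,T}(\hat\pi)-G_{v,T}(\sigma_{v,T})=\frac1s\sum_{\tau\le T}\operatorname{Var}_{u\sim\sigma_{v,T}}(f_{u,\tau})\le\frac{2\gamma\varepsilon_b}{4s}=\xi_b.$$
So there is a $\xi_b$-plan in which every $\pi_v$ has at most $s$ nonzero entries. Let $K_b$ be its target. Then $|K_b|\le s^L\le J/2$.

**Step 3: end of the proof.** Apply Lemma 9 with $y=1$, $\eta=\xi=\xi_b$ and $n=8L$. Here $\phi(1)\le2\xi_b$ and $\phi(q)\ge\frac32\xi_bq$. Hence, at the switch, $o$ puts weight at least $3/4$ on $K_b$.

Subtract 1 from the loss of every node at every step of the block. The total for $o$ is then at least
$$-2\xi_b\cdot8L+2\cdot\tfrac34\varepsilon_b=\tfrac54\varepsilon_b.$$
The total for base algorithm $j$ is at most $(2\varepsilon_b+\varepsilon_b^2)\mathbf 1\{j\in K_b\}$. Its average over $j$ is at most $\frac98\varepsilon_b$.

Summing over the blocks, and bounding a minimum by an average,
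$$\mathcal E_{o,t}-\min_j\mathcal E_{j,t}\ge\frac18\sum_{b=1}^N\varepsilon_b\ge\frac\gamma8\log\Big(1+\frac N{4\gamma}\Big).$$
Now $N\ge t/(18L)$, so $N/(4\gamma)\ge4t/(9s)$. By concavity of the logarithm,
$$\mathscr R_t(\mathcal S)\ge\frac s{576L}\log(1+t/s).\tag{6}$$
Since $k/4\le s\le k$, Theorem 1 follows. $\square$

The derivation of (6) uses the value of the integer $s\ge1$ only to ensure that $|K_b|\le J/2$. In Proposition 7, all children of $o$ have the same criterion $G_{v,T}$. In Step 2 we can therefore use one vector with at most $s$ nonzero entries for all continuous children, one Dirac mass for all discrete children, and $\pi_o:=\sigma_{o,T}$. Then $|K_b|\le s+1\le J/2$, and (6) with $L=2$ proves the proposition. $\square$

### B.3 Proof of Theorem 3

Let $x_\tau:=1/(2(t+1-\tau))$ for $\tau\le t$. This sequence increases, and
$$\sum_{i\le\tau}x_i^2\le x_\tau\le\tfrac12.\tag{7}$$
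Let $f_{1,\tau}=x_\tau$ and $f_{j,\tau}=-x_\tau$ for $j\ge2$. Then $f_{v,\tau}=x_\tau a_{v,\tau}$, where $a_{v,\tau}:=2\omega_{v,\tau}(1)-1\in[-1,1]$. Choose $y_\tau\in\{-1,1\}$ such that $y_\tau a_{o,\tau}\le0$.

**Lemma 10.** *For every node $v$ and every $\tau\le t$, it holds that $y_\tau(a_{v,\tau+1}-a_{v,\tau})\ge(1-a_{v,\tau}^2)/6$.*

*Proof.* By symmetry, assume that $y_\tau=1$. With $\Psi(a):=a+(1-a^2)/6$, the claim reads $a_{v,\tau+1}\ge\Psi(a_{v,\tau})$. It holds for the base algorithms, and we argue by induction on the height.

Write $\sigma:=\sigma_{v,\tau-1}$, $\sigma':=\sigma_{v,\tau}$ and $\mu:=a_{v,\tau}$. Let $\mu'$ and $w$ be the mean and variance of $a_{u,\tau}$ when $u\sim\sigma'$. We first show that
$$\mu'-\mu\ge w/4.\tag{8}$$

Put $\nu(u):=\sigma'(u)(a_{u,\tau}-\mu')/2$. The segment from $\sigma'-\nu$ to $\sigma'+\nu$ lies in $\Sigma_v$ (if $v$ is discrete, then $\nu=0$). So the derivative of $G_{v,\tau}$ at $\sigma'$ along $\nu$ vanishes. By the Cauchy–Schwarz inequality and (7),
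$$G_{v,\tau}(\sigma'-\nu)-G_{v,\tau}(\sigma')=\frac14\sum_{i\le\tau}\operatorname{Cov}_{u\sim\sigma'}(a_{u,\tau},f_{u,i})^2\le\frac{wx_\tau}4.$$
Moreover $G_{v,\tau}(\sigma')\le G_{v,\tau}(\sigma)$ and $G_{v,\tau-1}(\sigma)\le G_{v,\tau-1}(\sigma'-\nu)$. Adding the three inequalities gives
$$g_{v,\tau}(\sigma'-\nu)-g_{v,\tau}(\sigma)\le wx_\tau/4.$$
The left-hand side equals $h(\mu'-w/2)-h(\mu)$, where $h(a):=(1-x_\tau a)^2$ satisfies $h'\le-x_\tau$ on $[-1,1]$. Hence $\mu-(\mu'-w/2)\le w/4$, which is (8).

Since $\Psi'\ge2/3$ on $[-1,1]$, the induction hypothesis and (8) yield
$$a_{v,\tau+1}\ge\sum_u\sigma'(u)\Psi(a_{u,\tau})=\Psi(\mu')-\frac w6\ge\Psi(\mu)+\frac23\cdot\frac w4-\frac w6=\Psi(\mu).\qquad\square$$

If $|a_{o,\tau}|<1/7$, the lemma gives $|a_{o,\tau+1}-a_{o,\tau}|\ge8/49$. So $|a_{o,\tau}|+|a_{o,\tau+1}|\ge1/7$ in all cases.

At step $\tau$, the loss of $o$ is at least $1+2x_\tau|a_{o,\tau}|$. The average loss of base algorithms 1 and 2 is $1+x_\tau^2$. Therefore
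$$\mathscr R_t(\mathcal S)\ge2\sum_{\tau=1}^tx_\tau|a_{o,\tau}|-\frac12\ge\frac17\sum_{\tau=1}^{t-1}x_\tau-\frac12\ge\frac{\log(1+t)-8}{14}.$$
Together with (4), this gives $22\,\mathscr R_t(\mathcal S)\ge\log(1+t)$. $\square$

### B.4 Proof of Theorem 4

The upper bound follows from Lemma 8. For the lower bound, take a path from $o$ to a base algorithm $j^\circ$ that realizes the width. We treat its nodes $v$ with $m_v\ge2$ one after the other, starting from the top. Node $v$ gets a phase of $5t_v$ steps, where
$$t_v:=\Big\lfloor\frac{t(m_v-1)}{5W}\Big\rfloor\ge\frac{t\,m_v}{20W}.$$

During this phase, all base algorithms below a given child of $v$ issue the same forecast. We can thus prescribe the forecasts of the children of $v$. Every base algorithm that is not below $v$ copies the forecast of $v$, so that $f_{o,\tau}=f_{v,\tau}$. In the earlier phases all children of $v$ agreed, so those phases only add a constant to the criterion of $v$.

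In the first $t_v$ steps, apply to $v$ the construction of Theorem 1 with $L=1$ and $J=m_v$. By (2),
$$\sum_\tau\rho_\tau\ge\frac{m_v}{2304}\log\Big(1+\frac{t_v}{m_v}\Big)\ge\frac{m_v}{2304}\log\Big(1+\frac t{20W}\Big).\tag{9}$$

Let $u^\circ$ be the child of $v$ on the path. In the last $4t_v$ steps, let $y_\tau=1$, let $u^\circ$ forecast $0$, and let the other children forecast $-1$. Compare with $u^\circ$ a weight vector that puts mass $q$ outside $u^\circ$. It gains at most $8qt_v$ in the first part of the phase and loses at least $2q\cdot4t_v$ in the second. So the Dirac mass at $u^\circ$ minimizes the criterion of $v$ at the end of the phase.

Since $\rho_\tau\ge0$, (2) shows that over the phase the loss of $v$ exceeds that of $u^\circ$ by at least the right-hand side of (9). These are also the losses of $o$ and $j^\circ$. Summing over the phases completes the proof. $\square$

### B.5 Proof of Theorem 5

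Let $N$ be the minimum in the statement, and set $\xi_b^2:=\delta(9L)^{b-N-1}$. Then
$$8L\sum_{b'<b}\xi_{b'}^2\le\xi_b^2\qquad(1\le b\le N+1).\tag{10}$$
We again use $N$ blocks. In block $b$:

- the bait has $8L$ steps with $y_\tau=\xi_b$ and $f_{j,\tau}=\xi_b\mathbf 1\{j\in K_b\}$;
- the switch has one step with $y_\tau=0$ and $f_{j,\tau}=\mathbf 1\{j\in K_b\}$.

Let $T$ be the number of steps before block $b$. Call a base algorithm *fresh* if it lies outside $K_1\cup\dots\cup K_{b-1}$. By (10), the earlier baits contribute between $0$ and $\xi_b^2$ to any $G_{v,T}(\sigma)$. The following choices therefore form a $\xi_b^2$-plan.

- If $v$ has a fresh child, let $\pi_v$ be the Dirac mass at one such child. This child has lost nothing at the switches.
- Otherwise, let $\pi_v$ be supported on at most $b$ points of the support of $\sigma_{v,T}$, and give the same combined forecasts as $\sigma_{v,T}$ at the $b-1$ earlier switches. Such a vector exists by Carathéodory's theorem in $\mathbb R^{b-1}$.

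Let $K_b$ be the target of this plan. A node of height 1 reaches at most one fresh algorithm. By induction, a node of height $h\ge1$ reaches at most $b^{h-1}$ of them. Hence
$$|K_1\cup\dots\cup K_N|\le\sum_{b\le N}b^{L-1}\le N^L\le J-1.$$
Some base algorithm thus belongs to no $K_b$. Its total loss is at most $\delta$, by (10) with $b=N+1$.

Finally, apply Lemma 9 with $y=\xi=\xi_b$, $\eta=\xi_b^2$ and $n=8L$. Here $\phi(q)=\xi_b^2q^2$, so $o$ puts weight at least $1/2$ on $K_b$ at the switch. It loses at least $1/4$ in each block. $\square$

### B.6 Proof of Theorem 6

**Lemma 11.** *Let $v$ be continuous with two children $u,u'$ such that $\mathcal E_{u,t}\le M$ and $\mathcal E_{u',t}\le M$. Then $\mathcal E_{v,t}\le\mathcal E_{u,t}+23+32\log(1+2M)$.*

*Proof.* By (2), it suffices to bound $\mathbb E\sum_{\tau\le t}\rho_\tau$. Let $p_\tau:=\sigma_{v,\tau}(u')$ and
$$z_\tau:=f_{u',\tau}-f_{u,\tau},\qquad V_\tau:=\sum_{i\le\tau}\|z_i\|^2,\qquad c_\tau:=\langle f_{u,\tau}-f^\star_\tau,z_\tau\rangle+\langle f^\star_\tau-y_\tau,z_\tau\rangle.$$
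At step $\tau$, the loss of the mixture with weight $p$ on $u'$ exceeds that of $u$ by $2pc_\tau+p^2\|z_\tau\|^2$. Set $\eta:=1/(1+M)$, and let $S$ be the largest $\tau\in\{0,\dots,t\}$ with $V_\tau\le\eta$. By (2),
$$\sum_{\tau\le S}\rho_\tau\le2\sum_{\tau\le S}p_{\tau-1}c_\tau+\eta+2\Big|\sum_{\tau\le S}c_\tau\Big|.$$

The event $\{\tau\le S\}=\{V_\tau\le\eta\}$ belongs to $H_\tau$. By Assumption 1, the second terms of the $c_\tau$ are martingale differences, and their sum up to $S$ has second moment at most $\eta$. By the Cauchy–Schwarz inequality, the absolute values of the first terms have an expected sum up to $S$ of at most $\sqrt{\eta M}$. Hence
$$\mathbb E\sum_{\tau\le S}\rho_\tau\le4\sqrt{\eta M}+\eta+2\sqrt\eta\le7.$$

For $\tau>S$, (3) gives $\rho_\tau\le16\|z_\tau\|^2/V_\tau$. These terms sum to at most $16+16\log(1+V_t/\eta)$. Since $\mathbb EV_t\le4M$ and $1+4M(1+M)=(1+2M)^2$, Jensen's inequality concludes the proof. $\square$

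Let $j^\circ$ minimize $\mathcal E_{j,t}$. In the double tree, $r$ and every node above $r$ are joined to $j^\circ$ by a path through $r$ that contains at most $2d+1$ Super Learners, each with two children. By Lemma 8, all these nodes have cumulative excess risk at most $M$, and so does $j^\circ$.

Lemma 11 therefore applies at each Super Learner of the path from $o$ to $j^\circ$ that avoids $r$. There are at most $d+1$ of them, which proves the first claim.

For the second claim, let all cities share an outcome $y_\tau$, where the $y_\tau$ are independent uniform signs. Let base algorithm 1 always forecast $0=\theta^\star$, and let all the others forecast $1$.

In a tree, consider the lowest ancestor of algorithm 1 that has at least two children. Its forecast at time $\tau+1$ is $\max\{0,\tau^{-1}\sum_{i\le\tau}y_i\}$, which has second moment $1/(2\tau)$. The nodes above it mix this forecast with $1$, which can only increase it. So
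$$\mathcal E_{o,t}\ge\sum_{\tau=1}^{t-1}\frac1{2\tau}\ge\frac12\log t.\qquad\square$$
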